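# Two-Sample Testing can be Exponentially Easier than Structure Learning in Ising Models: Minimax Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given samples from two Ising models on $p$ variables, with degrees at most $d$ and weights at most $\beta$, we wish to decide whether their networks agree or differ in at least $\Delta$ edges. Gangrade, Nazer and Saligrama asked whether any natural class of graphs separates this problem exponentially from structure learning. We show that many do. For the subgraphs of *any* $d$-regular graph, learning takes about $e^{4\beta d}$ samples, even if $p$ errors are allowed. Yet in high dimensions about $e^{2\beta d}$ samples detect a change of $p$ edges, although the weights are unknown and may differ between the models. For unknown graphs with components of at most $m>d$ nodes, we find the exact cost of detecting such a change, about $e^{2\beta\min(m,2d)}$, and determine how large a change must be for a separation to appear. For uniform ferromagnets on these graphs the cost falls to $O(\log p)$.**

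***Keywords*—Two-Sample Testing, Ising Models, Structure Learning, Minimax Sample Complexity, Polynomial Approximation**

## I. Introduction

An Ising model describes the dependence between $p$ binary variables through a weighted graph, called its network structure. Structure learning recovers this graph from samples. Structural change detection asks only whether two datasets came from models with the same graph. Learning requires a number of samples exponential in the degree [4], even when errors are tolerated [7], so one would like to detect changes without learning. The direct methods of [8], [9] do this under additional conditions on the distributions.

Gangrade, Nazer and Saligrama showed that some condition is needed. Over all graphs of degree at most $d$, detection also has exponential cost, both for a single changed edge [1] and for larger changes [2], [3]. Two questions close [2]. The first is whether the factor $1/\Delta$ in its lower bound reflects a real saving. The second is to find natural graph classes on which detection and learning are exponentially separated.

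The closest positive results are in [3]. They concern changes to a known uniformly weighted forest or high-temperature ferromagnet, where learning is not exponentially hard to begin with. Tests for closeness in divergence [10] address a different null hypothesis, since two models with the same graph may be far apart as distributions.

We answer both questions. At low temperature, a given spin opposes its neighbours about once in $e^{2\beta d}$ samples. These events reveal the total field on the spin. An individual edge is revealed only when both of its endpoints flip together, about once in $e^{4\beta d}$ samples, and a learner must wait for this at almost every edge. A detector can instead estimate the fields and then extrapolate from the few edges at which double flips happen to occur. We show that this counts the changed edges accurately.

**Notation:** Graphs are identified with their edge sets, and $\triangle$ denotes symmetric difference. We write $N_H(u)$ for the neighbours of $u$ in $H$, and $N_H[e]$ for the endpoints of $e$ together with their neighbours. The symbol $e^{\pm\epsilon}$ denotes a factor in $[e^{-\epsilon},e^{\epsilon}]$. Throughout, $0<\alpha\le\beta$ are fixed. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\alpha,\beta$.

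## II. Problem Statement and Definitions

### A. Ising Models

A zero-field Ising model is a law on $\{\pm1\}^p$ of the form
$$P(x)\propto\exp\Big(\sum_{u<v}\theta_{uv}x_ux_v\Big).$$
Its graph is $G(P)=\{uv:\theta_{uv}\ne0\}$, and the local field at $u$ is $h_u(x)=\sum_{v\neq u}\theta_{uv}x_v$.

For a graph class $\mathcal G$, let $\mathcal I(\mathcal G)$ be the models with graph in $\mathcal G$ and $\alpha\le|\theta_{uv}|\le\beta$ on every edge. Let $\mathcal F(\mathcal G)$ be the uniform ferromagnets among them, in which every edge has weight $\beta$. We use three graph classes.

- $\mathcal G_{p,d}$ consists of all graphs on $p$ nodes with degree at most $d$.
- $\mathrm{Sub}(H)$ consists of all subgraphs of a given *host* graph $H$. It describes networks with a known geometry.
- $\mathcal G_{p,d,m}$ consists of the graphs in $\mathcal G_{p,d}$ whose components have at most $m$ nodes. It describes modular networks with unknown modules.

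The last class is closed under relabelling and edge deletion. Already for $m=d+1$ it contains every graph used in the lower bounds of [2].

### B. Change Detection and Structure Learning

A detector $\phi$ receives $n$ samples from each of two models $P,Q$ in a given class. As in [2], its risk is
$$\sup_{G(P)=G(Q)}\mathbb P(\phi=1)+\sup_{|G(P)\triangle G(Q)|\ge\Delta}\mathbb P(\phi=0).$$
The weights of $P$ and $Q$ may differ under the null hypothesis. Let $n_{\rm cd}$ be the least $n$ for which some detector has risk below $1/2$.

Let $n_{\rm sl}$ be the least $n$ for which some estimator satisfies $\mathbb P(|\widehat G\triangle G(P)|\ge\Delta)\le1/4$ throughout the class. Thus we compare detection with *approximate* learning at the same resolution.

## III. Main Results

We assume throughout that $d\ge d_0(\alpha,\beta)$, $p\ge d^2$ and $1\le\Delta\le p$. Put
$$\Lambda=\log\frac{pd}{\Delta},\qquad L=\frac{\log p}{\Lambda},\qquad \rho=\sqrt d+\log\log p .$$

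**Theorem 1.** *Let $H$ be any $d$-regular graph on $p$ nodes. Over $\mathcal I(\mathrm{Sub}(H))$,*
$$\log n_{\rm sl}=4\beta d+O(\rho),\qquad \log n_{\rm cd}\le\max\{2\beta d,\ 4\beta d-cL\}+O(\rho).$$

**Theorem 2.** *Let $\alpha<\beta$, $m\ge d+1$ and $m_*=\min(m,2d)$. Over $\mathcal I(\mathcal G_{p,d,m})$, we have $\log n_{\rm sl}=4\beta d+O(\rho)$, and*
$$\max\{2\beta m_*,\ 4\beta d-CL\}-O(\sqrt d)\ \le\ \log n_{\rm cd}\ \le\ \max\{2\beta m_*,\ 4\beta d-cL\}+O(\rho).$$

**Theorem 3.** *Let $m\ge d+1$ and $\Delta\ge Cm^6e^{8\beta d}\sqrt p$. Over $\mathcal F(\mathcal G_{p,d,m})$,*
$$n_{\rm cd}\le C\log p,\qquad n_{\rm sl}\ge e^{4\beta d-O(\sqrt d)}.$$

*Comment:* The detectors in Theorems 1 and 2 estimate $|G(P)\triangle G(Q)|$ to within $\Delta/5$. They therefore also distinguish at most $\Delta/2$ changes from at least $\Delta$, a variant raised in [2].

### A. Remarks

1) **Large changes.** Take $\Delta=p$ and $Cd\log d\le\log p\le e^{o(d)}$. Theorem 1 gives $n_{\rm cd}\le n_{\rm sl}^{1/2+o(1)}$ for every regular host, including finite-range lattices on tori and expanders. On $\mathcal G_{p,d,d+1}$, where no host is known, Theorem 2 gives
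$$n_{\rm cd}=e^{(2+o(1))\beta d},\qquad n_{\rm sl}=e^{(4+o(1))\beta d}.$$
The gap narrows as the modules grow and closes at $m=2d$.

2) **The factor $1/\Delta$.** Taking $m=p$ shows that on $\mathcal G_{p,d}$ this factor can be removed for all $\Delta\le p$. On modular networks the saving is $p^{-\Theta(1/\log(pd/\Delta))}$, up to $e^{O(\rho)}$, until the floor $e^{2\beta m}$ is reached. In particular, there is no separation at $\Delta=p^{0.99}$.

3) **Known weights.** In Theorem 3, take $m=d+1$, $p=\lceil e^{100\beta d}\rceil$ and $\Delta=p^{0.6}$. Detection then takes $O(d)$ samples, while learning takes exponentially many. Thus large changes do help on a class containing the ensembles of [2].

### B. Comparison with Structure Learning Bounds

For $\mathcal G_{p,d}$, the coefficient of $\beta d$ in $\log n_{\rm sl}$ was placed between 1 and 4 by [4], as discussed in [6]. The lower end was raised to 2 in [1], [3]. Proposition 5 below gives the value 4 within *every* regular host, even for uniform ferromagnets.

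This conflicts with the known-weights bound $O(de^{2\beta d}\log p)$ of [4, Thm. 3(a)], which is the benchmark in [1]–[3]. That bound cannot hold as stated. From a clique on $d+1$ nodes with uniform weight $\beta$, delete either $\{ab,a'b'\}$ or $\{ab',a'b\}$. The two energies differ by $\beta(x_a-x_{a'})(x_b-x_{b'})$, which vanishes unless at least two spins oppose the majority. By Lemma 6 below, the two laws are within $e^{-4\beta d+O(\sqrt d)}$ in total variation. The unknown-weights bound [4, Thm. 3(b)] has exponent 4 and is consistent with our results. We use neither bound.

## IV. Proofs

The detector and the first detection lower bound use polynomial approximation and moment matching, a method developed in [11] and applied to support size and sparsity in [12], [13]. Other borrowed ideas are credited where they occur. Set $r=\lceil\sqrt d\,\rceil$.

### A. Estimating the Local Fields

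We begin with a standard likelihood analysis of the nodewise regression of [5].

**Lemma 1.** *Let $P\in\mathcal I(\mathcal G_{p,d})$ and $0<\eta<1$. From $n=\lceil C\eta^{-1}e^{2\beta d}d^2\log(p/\eta)\rceil$ samples one can construct linear forms $\hat h_u(x)=\sum_{v\ne u}\hat\theta_{uv}x_v$ such that, with probability at least $0.99$,*
$$\mathbb E_P(\hat h_u-h_u)^2\le\eta\quad\text{for all }u.$$
*Each form has at most $d$ nonzero coefficients, all of magnitude at most $\beta$. If a host is known, $\hat h_u$ may be taken to involve only host neighbours of $u$.*

*Proof.* Maximise the conditional likelihood of $X_u$ over such forms with coefficients in $(nd)^{-1}\mathbb Z$. There are at most $(Cpnd)^d$ candidates. Rounding the true coefficients changes the log-likelihood by at most 2, so the maximiser has likelihood ratio at least $e^{-2}$ against the truth.

On $[-\beta d,\beta d]$ we have $(\log\cosh)''\ge e^{-2\beta d}$. The Hellinger affinity between spins in fields $h,h'$ from this interval is therefore
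$$\frac{\cosh((h+h')/2)}{\sqrt{\cosh h\cosh h'}}\le\exp\Big(-\frac{e^{-2\beta d}(h-h')^2}{8}\Big)\le1-\frac{e^{-2\beta d}(h-h')^2}{16}.$$
Apply Markov's inequality to the square root of the likelihood ratio. A candidate with mean square error above $\eta$ reaches ratio $e^{-2}$ with probability at most $\exp(1-n\eta e^{-2\beta d}/16)$. A union bound over candidates and nodes finishes the proof. ∎

Given the other spins, $X_v$ has variance at least $e^{-2\beta d}$, so $(\hat\theta_{uv}-\theta_{uv})^2\le\eta e^{2\beta d}$. Take $\eta=ce^{-2\beta d}$ and threshold at $\alpha/2$. This gives

$$\text{exact recovery, with probability at least }0.99,\text{ from }e^{4\beta d+O(\rho)}\text{ samples.}\tag{1}$$

### B. Counting the Changed Edges

**Proposition 2.** *Let $H$ be a known graph of degree at most $D=4d$. Let $P,Q\in\mathcal I(\mathcal G_{p,d})$ have graphs contained in $H$. From*
$$\exp\big(\max\{2\beta d,\,4\beta d-cL\}+O(\rho)\big)$$
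*samples of each, one can estimate $|G(P)\triangle G(Q)|$ to within $\Delta/5$, with probability at least $0.9$.*

*Proof.* If $L$ is below a constant $L_0$, chosen at the end, use (1). Assume $L\ge L_0$. Steps 1 and 2 are described for $P$ and are performed separately for $Q$.

*Step 1: a set on which the fields are accurate.* A mean square bound is insufficient, because we will exponentiate the estimated fields. Let $\epsilon$ be a small constant and put $\eta=\epsilon^2/(8D(1+8\beta^2d))$. With probability at least $0.98$, a pilot sample of size $e^{2\beta d+O(\rho)}$ yields the conclusion of Lemma 1 and estimates all pairwise correlations to within $\eta/D$. Condition on such a pilot sample.

Let $\xi_u=(x_v)_{v\in N_H(u)}$ and $S_u=\mathbb E\,\xi_u\xi_u^\top$. Let $M_u$ be the empirical version of $S_u$ plus $\eta I$, so that $S_u\preceq M_u\preceq S_u+2\eta I$. Define
$$\mathcal T_u=\{x:\xi_u^\top M_u^{-1}\xi_u\le8D\}.$$
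Since $\mathrm{tr}(M_u^{-1}S_u)\le D$, we have $P(\mathcal T_u)\ge7/8$. The coefficient vector $\delta$ of $\hat h_u-h_u$ satisfies $\|\delta\|_2^2\le4\beta^2d$, so $\delta^\top M_u\delta\le\eta(1+8\beta^2d)$. By Cauchy–Schwarz,
$$|\hat h_u(x)-h_u(x)|\le\epsilon\quad\text{for every }x\in\mathcal T_u.$$

For $e=uv\in H$, let $s_e\in\{\pm1\}$ be the sign of the empirical correlation of $X_u$ and $X_v$. Then $P(X_uX_v=s_e)\ge0.45$. Hence the known set
$$\mathcal A_e=\mathcal T_u\cap\mathcal T_v\cap\{x_ux_v=s_e\}$$
has probability at least $1/5$.

*Step 2: a nearly unbiased statistic for one edge.* Fix $e=uv$. Let $\bar x$ be $x$ with both $x_u$ and $x_v$ flipped. Define a two-site analogue of the screening weights of [6]:
$$F(x)=\mathbf 1\{\bar x\in\mathcal A_e\}\exp\big(2\bar x_u\hat h_u(\bar x)+2\bar x_v\hat h_v(\bar x)\big).$$
For every configuration $y$,
$$P(\bar y)/P(y)=\exp\big(-2y_uh_u(y)-2y_vh_v(y)+4\theta_ey_uy_v\big).$$
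Writing $z$ for the spins outside $e$, we obtain
$$\mathbb E[F\mid z]=P(\mathcal A_e\mid z)\,e^{4\theta_es_e\pm4\epsilon},\qquad 0\le F\le e^{4\beta d}.\tag{2}$$

Take a fresh batch of $b=\lceil e^{2\beta d}\log p+e^{4\beta d-c_0L}\rceil$ samples, with $c_0$ chosen below. Set
$$W=\frac{\sum_tF(X^{(t)})}{\max\{\sum_t\mathbf 1_{\mathcal A_e}(X^{(t)}),\ b/20\}}.$$
Let $Z_e$ denote the spins outside $e$ in all non-pilot samples of both models. The samples remain independent given $Z_e$. By (2), for every value of $Z_e$,
$$\mathbb E[W^2\mid Z_e]\le C(1+e^{4\beta d}/b)\le Ce^{c_0L}.\tag{3}$$

Call the batch *regular for $e$* if $\mu=\sum_tP(\mathcal A_e\mid z^{(t)})\ge b/10$. This property is determined by $Z_e$, and by Hoeffding's inequality it fails with probability at most $e^{-b/50}$. For a regular batch, the denominator of $W$ equals $e^{\pm\epsilon}\mu$ except with conditional probability $2e^{-cb}$. Both $W$ and $\sum_tF(X^{(t)})/\mu$ are at most $20e^{4\beta d}$. Hence
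$$\mathbb E[W\mid Z_e]=e^{4\theta_es_e\pm5\epsilon}+O(e^{4\beta d-cb}).$$

Put $y_0=e^{-4\beta}/2$, $\kappa=y_0(1-e^{-4\alpha})$ and $Y=y_0W$. Fix $\epsilon$ small enough that, for regular batches, $\mathbb E[Y\mid Z_e]$ is within $\kappa/4$ of $y_0e^{4\theta_es_e}$. This conditional mean then lies in $[0,1]$. It is within $\kappa/4$ of $y_0$ if $\theta_e=0$, and at least $3\kappa/4$ away otherwise.

*Step 3: thresholding the mean.* Define the polynomial
$$\Phi(y_1,\dots,y_K)=\sum_{\substack{S\subseteq\{1,\dots,K\}\\ |\,|S|/K-y_0|>\kappa/2}}\ \prod_{i\in S}y_i\prod_{i\notin S}(1-y_i).$$
On $[0,1]^K$, this is the probability that an average of independent Bernoulli$(y_i)$ variables is more than $\kappa/2$ from $y_0$. Everywhere, $|\Phi(y)|\le\prod_i(1+2|y_i|)$.

Let $\Phi_e^P$ be $\Phi$ evaluated at the values of $Y$ from $K$ independent batches, and define $\Phi_e^Q$ likewise. The same batches serve all edges. Our estimator is $\sum_{e\in H}U_e$, where
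$$U_e=\Phi^P_e+\Phi^Q_e-2\Phi^P_e\Phi^Q_e.$$
Let $V_e=\mathbb E[U_e\mid Z_e]$. Since $\Phi$ is affine in each argument, conditional expectation passes through it. If all batches are regular for $e$, Hoeffding's inequality gives
$$\big|V_e-\mathbf 1\{e\in G(P)\triangle G(Q)\}\big|\le4e^{-K\kappa^2/8}.$$
We have $|H|\le2pd$. Choose $K=\lceil C_0\Lambda\rceil$, with $C_0\ge1$ large enough that these errors sum to at most $\Delta/10$. By a union bound, all batches are regular for all edges with probability at least $0.99$.

*Step 4: concentration.* Set $c_0=1/(8C_0)$. Using (3) and $L\Lambda=\log p$,
$$\mathbb EU_e^2\le(Ce^{c_0L})^{2K}\le e^{C\Lambda}\sqrt p.$$
By the Markov property, $U_f-V_f$ depends only on spins in $N_H[f]$. If $e$ is disjoint from this set, then $U_f-V_f$ is determined by $Z_e$, and so is uncorrelated with $U_e-V_e$. No decay of correlations is needed.

For each $e$, at most $4D^2$ edges $f$ are exceptions. Since $d^3p/\Delta^2\le e^{3\Lambda}/p$,
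$$\frac1{\Delta^2}\,\mathbb E\Big(\sum_e(U_e-V_e)\Big)^2\le\frac{4D^2|H|}{\Delta^2}\,e^{C\Lambda}\sqrt p\le e^{(C'-L/2)\Lambda}$$
for a constant $C'$. Choose $L_0$ so that this is at most $10^{-4}$. By Chebyshev's inequality, the fluctuation exceeds $\Delta/10$ with probability at most $0.01$. All failure probabilities together are at most $0.06$. ∎

### C. Finding Unknown Modules

**Lemma 3.** *Let $P\in\mathcal I(\mathcal G_{p,d,m})$ with $d<m\le2d$. From $e^{2\beta m+O(\rho)}$ samples one can find, with probability at least $0.99$, a graph of degree less than $m$ that contains $G(P)$.*

*Proof.* Call a node set *closed* if it is a union of components. We determine which sets $A$ with $|A|\le m$ are closed.

Consider every set $T$ disjoint from $A$ with $|T|\le m$. Consider also every $A\times T$ matrix $J$ with entries in $\frac{\alpha}{4m^2}\mathbb Z\cap[-\beta,\beta]$. Put
$$\psi(x)=\operatorname{sign}(x_A^\top Jx_T)\,\mathbf 1\{|x_A^\top Jx_T|\ge\alpha/2\}.$$
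If $A$ is closed, flipping $A$ preserves $P$, so every $\psi$ has a symmetric law.

If $A$ is not closed, it splits some component $B$. Let $T=B\setminus A$, and let $\Gamma(x)=\sum_{u\in A,v\in T}\theta_{uv}x_ux_v$. Round these coefficients to obtain $J$ with $|x_A^\top Jx_T-\Gamma(x)|\le\alpha/4$. Flipping $T$ negates $\Gamma$ and $\psi$ and preserves the rest of the energy. With $\tau=\tanh(\alpha/4)$, it follows that
$$\mathbb E\psi=\mathbb E[\psi\tanh\Gamma]\ge\tau\,\mathbb E|\psi|,\qquad \mathbb E|\psi|\ge P(|\Gamma|\ge\alpha).$$

Let $P_0$ be the model with the edges between $A$ and $T$ removed. The law of $|\Gamma|$ under $P$ is its law under $P_0$ tilted by the increasing function $\cosh$. Thus $P(|\Gamma|\ge\alpha)\ge P_0(|\Gamma|\ge\alpha)$.

Fix a removed edge $uv$ and condition on all other spins. The coefficient of $x_ux_v$ in $\Gamma$ has magnitude at least $\alpha$, so one of the four values of $(x_u,x_v)$ gives $|\Gamma|\ge\alpha$. The degrees of $u$ and $v$ in $P_0$ sum to at most $m-2$. Each of the four values therefore has conditional $P_0$-probability at least $\pi=e^{-2\beta m}/4$. Hence $\mathbb E|\psi|\ge\pi$.

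Let $N_\pm$ count the samples with $\psi=\pm1$. Reject $A$ if some $(T,J)$ satisfies
$$N_++N_-\ge n\pi/2\quad\text{and}\quad N_+-N_-\ge\tau(N_++N_-)/2.$$
Apply a Chernoff bound to $N_++N_-$, and Hoeffding's inequality to the signs given their number. A given $(T,J)$ rejects a closed set with probability at most $e^{-cn\pi}$. A set that is not closed escapes rejection with probability at most $2e^{-cn\pi}$. There are at most $(p+1)^{2m}(Cm^2)^{m^2}$ triples $(A,T,J)$. So $n=e^{2\beta m+O(\rho)}$ makes all decisions correct with probability at least $0.99$.

Choose an accepted set $A_u\ni u$ for each node $u$. Output the graph $\{uv:u\in A_v,\ v\in A_u\}$. ∎

### D. Learning is Hard in Every Regular Host

A regular graph may have many small cuts, and $p$ may be arbitrarily large compared with $d$. We first show that most neighbourhoods are nevertheless ordered with overwhelming probability.

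**Lemma 4.** *Let $H$ be $d$-regular, and open its edges independently with probability $q=\frac12\tanh\beta$. There is a set $H^*\subseteq H$, with $|H\setminus H^*|=O(pd^{3/4})$, such that the following holds for each $e\in H^*$. With probability at least $1-\exp(-cd^{5/4})$, one open cluster contains all but at most $3\sqrt d$ nodes of $N_H[e]$.*

*Proof.* Put $s=\lceil d^{1/4}\rceil$ and $k=sd/8$. The symbol $\gamma$ denotes quantities bounded by $e^{-csd}$, and absorbs polynomial factors in $d$.

*Pruning.* Following the cutting and trimming idea of [14], repeat these two operations while either is possible:

- Delete a node whose current degree is below $d/4$.
- Delete a cut of fewer than $k$ edges that splits a component into two sides, each with at least $d/8$ nodes.

The cuts successively refine a partition of the nodes into parts of size at least $d/8$. There are thus at most $8p/d$ cuts, and they remove $X\le ps$ edges. Suppose $T$ nodes are deleted. Each had already lost more than $3d/4$ edges, and its deletion removes fewer than $d/4$. Thus $3dT/4\le2X+dT/4$, and at most $2ps$ edges are removed in total.

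Let $H'$ be the remaining graph. In $H'$, every set $S$ with $|S|\le d/8$ has edge boundary
$$|\partial S|\ge d|S|/8.\tag{4}$$
Together with the stopping rule, this shows that every split of a component into two sides of at least $s$ nodes has at least $k$ crossing edges.

*Small clusters.* Open the edges of $H'$ with probability $1-e^{-t}$, where $t\in[t_0/2,t_0]$ and $1-e^{-t_0}=q$. A cluster and its nodes are *large* if the cluster has at least $s$ nodes, and *small* otherwise. A node is *crowded* if at least $s$ small nodes lie within distance $s$ of it in $H'$.

Near a crowded node, take the union of the clusters of $s$ such small nodes. This set has size in $[s,s^2]$, lies within distance $2s$, and has all its boundary edges closed. By (4),
$$\mathbb P(v\text{ is crowded})\le\sum_{i=s}^{s^2}d^{(2s+1)i}e^{-tdi/8}\le\gamma.\tag{5}$$

A *hole* is a component of the subgraph of $H'$ induced by the small nodes. It is *bad* if it has at least $s$ nodes or is adjacent to more than one large cluster. An *interface edge* joins two distinct large clusters. Define three expectations:

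- $a(t)$ is the expected number of interface edges.
- $b(t)$ is the expected number of nodes in bad holes.
- $N(t)$ is the expected sum, over components of $H'$, of $(\text{number of large clusters}-1)_+$.

We claim that
$$b\le a/d+p\gamma,\qquad kN/2\le a+db,\qquad N'\le-a+p\gamma.\tag{6}$$

*First inequality.* All nodes in holes of size at least $s$ are crowded, so (5) handles them. Fix a connected set $S$ with $|S|<s$. Let $\mathcal E_S$ be the event that, in the configuration on $H'-S$, the neighbours of $S$ all lie in large clusters, and not all in the same one. If $S$ is a bad hole, then $\mathcal E_S$ occurs and all edges of $\partial S$ are closed. This has probability $e^{-t|\partial S|}\mathbb P(\mathcal E_S)$.

On $\mathcal E_S$, choose a neighbouring cluster that receives at most half of $\partial S$. Close the edges from $S$ to it. Open a spanning tree of $S$ and one edge from $S$ to another neighbouring cluster. These requirements have conditional probability at least $e^{-t|\partial S|/2}(1-e^{-t})^{|S|}$, and they create an interface edge in $\partial S$. Therefore
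$$\mathbb P(S\text{ is a bad hole})\le C^{|S|}e^{-t|\partial S|/2}\sum_{f\in\partial S}\mathbb P(f\text{ is an interface edge}).$$
Multiply by $|S|$ and sum over $S$. An edge borders at most $(Cd)^i$ connected sets of size $i$, and $\sum_{i\ge1}i(Cd)^ie^{-tdi/16}\le1/d$. This proves the first inequality.

*Second inequality.* Consider a component with $J\ge2$ large clusters. Attach each hole that is not bad to its unique neighbouring large cluster, and attach the bad holes arbitrarily. The resulting $J$ parts have at least $kJ/2$ edges between them. Each such edge is an interface edge or touches a bad hole.

*Third inequality.* As $t$ increases, closed edges open at rate one. Opening an interface edge lowers the count defining $N$ by one. The count rises, by at most one, only when two small clusters merge into a large one. The endpoints of such an edge are crowded, so (5) applies.

*Conclusion.* By (6), $N'\le-kN/4+p\gamma$. Since $N\le p$, we get $N(3t_0/4)\le p\gamma$. Integrating the third inequality over $[3t_0/4,t_0]$ gives a time $t$ with $a(t)\le p\gamma$, and hence $b(t)\le p\gamma$. Fix this $t$.

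Call a node *spoiled* if it is crowded, lies in a bad hole, or meets an interface edge. The expected number of spoiled nodes is at most $p\gamma$. Each node lies in at most $2d^2$ of the sets $N_{H'}[e]$. By Markov's inequality, for all but $p$ edges $e\in H'$, the set $N_{H'}[e]$ contains a spoiled node with probability at most $\gamma$.

Suppose that it contains none. Then it has fewer than $s$ small nodes. Its large nodes lie in one cluster, because the set is connected and meets no interface edge or bad hole.

Let $H^*$ consist of these non-exceptional edges whose endpoints each lost at most $\sqrt d$ edges in pruning. Then $|H\setminus H^*|\le2ps+p+4ps\sqrt d$. For $e\in H^*$, the cluster just found misses at most $s+2\sqrt d$ nodes of $N_H[e]$. The event in the lemma is increasing, so the bound also holds at time $t_0$ and on $H$. ∎

**Proposition 5.** *For every $d$-regular $H$ on $p$ nodes and every $\Delta\le2p$, we have $n_{\rm sl}\ge e^{4\beta d-O(\sqrt d)}$ over $\mathcal F(\mathrm{Sub}(H))$. The condition $p\ge d^2$ is not needed here.*

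*Proof.* Form $G$ by deleting each edge of $H$ independently with probability $1/r$. Draw $X$ from the uniform ferromagnet $P_G$.

In the Edwards–Sokal coupling, $X$ is constant on the clusters of a random edge set that stochastically dominates independent percolation on $G$ with parameter $\tanh\beta$ [17, Chs. 1 and 3]. After averaging over $G$, this edge set dominates the percolation in Lemma 4.

Fix $e=uv\in H^*$. Let $\mathcal C$ be the event that all but at most $3\sqrt d$ spins in $N_H[e]\setminus\{u,v\}$ agree. Then $\mathbb P(\mathcal C^c)\le\exp(-cd^{5/4})$.

Let $\sigma_u$ be $X_u$ times the majority spin of $N_H(u)$, with ties broken by a fixed rule. On $\mathcal C$, we have $X_uX_v=\sigma_u\sigma_v$. This equals $\sigma_u+\sigma_v-1$ unless $\sigma_u=\sigma_v=-1$. Given $G$ and outside spins satisfying $\mathcal C$, that last event has probability at most
$$\exp\big(-2\beta(\deg_Gu+\deg_Gv)+C\sqrt d\big),$$
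by comparison with the configuration in which both spins follow the majority. Averaging over $G$ gives
$$\mathbb P(X_uX_v\ne\sigma_u+\sigma_v-1)\le\pi:=e^{-4\beta d+C\sqrt d}.\tag{7}$$

Let $T$ record $G\setminus H^*$ and the degree sequence of $G\cap H^*$. Its entropy is $O(pd^{1/4}\log d)$. Let $G'$ be a conditionally independent copy of $G$ given $T$, and write $G_e,G'_e$ for the edge indicators. By convexity of relative entropy,
$$I(G;X^n\mid T)\le n\,\mathbb E\,\mathrm{KL}(P_G\|P_{G'})=n\beta\,\mathbb E\sum_{uv\in H^*}(G_{uv}-G'_{uv})X_uX_v.$$
The log-partition functions cancel because $G$ and $G'$ have the same law. Equality of the degree sequences gives
$$\sum_{uv\in H^*}(G_{uv}-G'_{uv})(\sigma_u+\sigma_v-1)=0.$$
Subtracting this and using (7), we obtain $I(G;X^n\mid T)\le2\beta npd\pi$. So $n\le1/(d\pi)$ implies $I(G;X^n)=O(pd^{1/4}\log d)$.

Each graph has prior mass at most $e^{-p\sqrt d/4}$. A ball of radius $2p$ contains at most $d^{2p}$ subgraphs of $H$. Fano's inequality for approximate recovery (compare [7]) bounds the success probability by $(I(G;X^n)+\log2)/\log(1/\omega)$, where $\omega$ is the largest prior mass of such a ball. This is $O(d^{-1/4}\log d)$, which is below $3/4$. ∎

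### E. Lower Bounds for Change Detection

We compare a prior on null pairs with a prior on alternative pairs. The risk is at least one minus the total variation between the two data laws, minus the probability that the alternative pair differs in fewer than $\Delta$ edges. Both constructions use the following estimate.

**Lemma 6.** *Consider a model on $k\in[d/3,d+1]$ nodes with $|\theta_{uv}|\le\beta$. Suppose that at each node, all but at most $2r$ pairs have weight $\beta$. Let $j(x)$ be the number of minority spins. For $i\in\{1,2\}$,*
$$\mathbb E\big[e^{4\beta rj}\mathbf 1\{j\ge i\}\big]\le e^{-2\beta ik+O(\sqrt d)}.$$

*Proof.* There are at most $2k^j$ configurations with minority size $j$. Relative to a constant configuration, each has weight at most $\exp(-2\beta j(k-j)+8\beta rj)$. The expectation is thus at most
$$\sum_{i\le j\le k/2}\exp\big(-2\beta j(k-j)+Cj\sqrt d\big).$$
The exponent is convex in $j$. Comparing the endpoints shows that its maximum is at $j=i$ for large $d$. ∎

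**Proposition 7.** *If $\alpha<\beta$, then $\log n_{\rm cd}\ge4\beta d-CL-O(\sqrt d)$ over $\mathcal I(\mathcal G_{p,d,d+1})$.*

*Proof.* *The ensemble.* Take $\lfloor p/(d+1)\rfloor$ disjoint cliques of size $d+1$ and weight $\beta$. In each, choose disjoint node pairs $(a_i,a_i')$ and $(b_i,b_i')$, indexed by $i$ modulo $\lfloor(d+1)/4\rfloor$. Whenever $l-i\in\{1,\dots,r\}$, replace the four edges between $(a_i,a_i')$ and $(b_l,b_l')$ by the interaction
$$4tY,\qquad Y=\tfrac14(x_{a_i}-x_{a_i'})(x_{b_l}-x_{b_l'})\in\{0,\pm1\}.$$
Call this a *switch*. Each switch has its own parameter $w=e^{4t}\in\{1\}\cup I$, where $I=[e^{4\alpha},e^{4\beta}]$. Its edges are absent exactly when $w=1$.

The number $M$ of switches satisfies $p\sqrt d/10\le M\le p^2$. The event $Y\ne0$ requires two minority spins in the clique. By Lemma 6, its probability is at most $\pi=e^{-4\beta d+C\sqrt d}$, whatever the switch parameters.

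*The priors.* For an integer $K\ge1$, take equally spaced points $w_0,\dots,w_{2K}$ spanning $I$. Let $f$ be any linear combination of the powers $w^l$ with $|l|\le K$. Lagrange interpolation of $w^Kf(w)$ gives
$$f(1)=\sum_i\lambda_if(w_i),\qquad \lambda_i=w_i^K\prod_{l\ne i}\frac{1-w_l}{w_i-w_l}.$$
For a constant $C_1\ge2$,
$$\sum_i|\lambda_i|\le e^{12\beta K}\frac{(4K/|I|)^{2K}}{(2K)!}\le C_1^K.$$
For $K=0$, use any one point of $I$ and $\lambda_0=1$.

Let $\lambda^\pm$ be the positive and negative parts of $\sum_i\lambda_i\delta_{w_i}$. Then
$$\nu_0=\lambda^+/\|\lambda^+\|_1,\qquad \nu_1=(\delta_1+\lambda^-)/\|\lambda^+\|_1$$
are probability measures with equal moments of all orders $|l|\le K$. The first is supported on $I$, and $\nu_1(\{1\})\ge C_1^{-K}$. Choose the largest $K\ge0$ with $MC_1^{-K}\ge100\Delta$. Since $pd/\Delta\ge d$, we have $K+1\ge c\Lambda$.

Fix $P$ with every $w=e^{4\beta}$. Draw the parameters of $Q$ independently from $\nu_0$ under the null, and from $\nu_1$ under the alternative. Under the null, the graphs agree. Under the alternative, Chebyshev's inequality shows that they differ in at least $\Delta$ edges with probability at least $0.98$.

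*Indistinguishability.* Set
$$R=e^{4\beta}\max\{2,(40M)^{1/(K+1)}\}\le Ce^{CL},$$
and suppose that $n\le1/(16R\pi)$. Fix all switches but one. The law of a sample is
$$Q_w(x)=Q_1(x)\,w^{Y(x)}/\mathbb E_{Q_1}w^Y.$$
For complex $w$ with $1/R\le|w|\le R$, we have $|w^Y-1|\le2R\,\mathbf 1\{Y\ne0\}$. So $Q_w^{\otimes n}$ is analytic on this annulus, and
$$\|Q_w^{\otimes n}\|_1\le\Big(\frac{1+2R\pi}{1-2R\pi}\Big)^n\le2.$$
By Cauchy's estimate, its Laurent coefficient of order $l$ has norm at most $2R^{-|l|}$. The terms with $|l|\le K$ cancel between the priors. Changing the prior of one switch therefore moves the data law by at most $4(e^{4\beta}/R)^{K+1}$ in total variation. Changing all $M$ in turn moves it by at most $0.1$. The risk is at least $0.88$. ∎

**Proposition 8.** *For $m\ge d+1$, we have $\log n_{\rm cd}\ge2\beta\min(m,2d)-O(\sqrt d)$ over $\mathcal I(\mathcal G_{p,d,m})$.*

*Proof.* We hide a random matching, as in [10], but match cliques instead of nodes. Let $k=\min\{\lfloor m/2\rfloor,d+1-2r\}$ and $N=\lfloor p/(2k)\rfloor\ge20$. Take $N$ left and $N$ right cliques of size $k$ and weight $\beta$. On a clique, define
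$$\varphi(x)=\sum_{i\le r}x_i-\sum_{r<i\le2r}x_i.$$
For a permutation $\sigma$, let $P_\sigma$ link left clique $i$ to right clique $\sigma(i)$ through the interaction $\alpha\varphi(x)\varphi(y)$. Then $P_\sigma\in\mathcal I(\mathcal G_{p,d,m})$.

Let $\sigma,\sigma'$ be independent and uniform. The null pair is $(P_\sigma,P_\sigma)$ and the alternative pair is $(P_\sigma,P_{\sigma'})$. With probability at least $0.9$, the permutations disagree in at least $N/2$ places. The graphs then differ in at least $4r^2N\ge p$ edges.

*One link.* Take expectations and $L^2$ norms under two unlinked cliques. Let $f=e^{\alpha\varphi(x)\varphi(y)}$ and $\xi=\|f-1\|$. Since $|\varphi|\le2\min(j,r)$, Lemma 6 gives
$$\xi^2\le\big(\mathbb E[e^{4\beta rj}\mathbf 1\{j\ge1\}]\big)^2\le e^{-4\beta k+O(\sqrt d)}.$$
Put $g(x)=\mathbb E_yf$ and $Z=\mathbb Ef$. Jensen's inequality gives $g,Z\ge1$, $\|g-1\|\le\xi$ and $Z-1\le\xi$. The $\chi^2$-divergence of the linked pair from the product of its marginals is
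$$\mathbb E\,\frac{(f-g(x)g(y)/Z)^2}{g(x)g(y)}\le\big(\xi+\|g(x)g(y)-Z\|\big)^2\le25\xi^2.$$
If $n\le c/\xi^2$, the corresponding divergence $\zeta$ for $2n$ samples is at most $0.01$.

*All links.* We use the cycle calculation from the broken sample problem [16]. Let $\mathbf M_n=\mathbb E_\sigma P_\sigma^{\otimes n}$. Let $\mathbf R_n$ be the product of the clique marginals of $P_\sigma^{\otimes n}$, which does not depend on $\sigma$.

The density of $2n$ samples of a linked pair, relative to the product of its marginals, defines a symmetric integral operator $\mathcal K$. It has eigenvalue 1 on constants, and the squares of its other eigenvalues sum to $\zeta$. With products running over the cycles $O$ of $\sigma^{-1}\sigma'$,
$$1+\chi^2(\mathbf M_{2n}\|\mathbf R_{2n})=\mathbb E\prod_O\operatorname{tr}\mathcal K^{2|O|}\le\mathbb E\prod_O(1+\zeta^{|O|})=\sum_{i=0}^N\zeta^i.$$
The last equality holds because a set of size $i$ is a union of cycles with probability $1/\binom Ni$.

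Hence $\mathrm{TV}(\mathbf M_{2n},\mathbf R_{2n})\le0.06$, and the same bound holds with $n$ samples. It follows that $\mathrm{TV}(\mathbf M_{2n},\mathbf M_n\otimes\mathbf M_n)\le0.18$. The risk is at least $0.72$. Finally, $4\beta k=2\beta\min(m,2d)-O(\sqrt d)$. ∎

### F. Proofs of the Theorems

*Proof of Theorem 1.* The learning bounds are (1) and Proposition 5. For detection, threshold the estimate of Proposition 2 at $\Delta/2$. ∎

*Proof of Theorem 2.* Apply Proposition 5 to disjoint cliques of size $d+1$ covering at least half the nodes. Together with (1), this gives the learning bounds. Propositions 7 and 8 give the detection lower bound.

For the upper bound, use (1) if $m\ge2d$. Otherwise apply Lemma 3 to $P$ and to $Q$. The union of the two outputs is a host of degree at most $4d$. Apply Proposition 2 to this host with fresh samples. ∎

*Proof of Theorem 3.* The learning bound follows from Proposition 5 as above.

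By Griffiths' inequality, every edge has correlation at least $\tanh\beta$. Nodes in different components have correlation zero. Thresholding empirical correlations from $C\log p$ samples therefore recovers both component partitions with probability at least $0.99$. If the partitions differ, declare a change.

Otherwise, draw fresh samples $X,X'\sim P$ and $Y,Y'\sim Q$, and sum over the common components $B$:
$$T=\sum_B\sum_{\{u,v\}\subseteq B}(X_uX_v-Y_uY_v)(X'_uX'_v-Y'_uY'_v).$$
The components are independent, so $\operatorname{Var}T\le4m^3p$. Component $B$ contributes $\|\mu_P-\mu_Q\|_2^2$ to the mean, where $\mu_P,\mu_Q$ are its vectors of pairwise correlations. Under the null, $P=Q$ and the mean is zero.

Suppose that $B$ contains a changed edge $uv$. Let $\delta=\theta_P-\theta_Q$ on $B$. Then
$$\delta\cdot(\mu_P-\mu_Q)=\int_0^1\operatorname{Var}_{\theta_Q+t\delta}\Big(\sum_{a<b}\delta_{ab}X_aX_b\Big)\,dt\ge\beta^2e^{-4\beta d}.$$
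To see the inequality, condition on the spins outside $uv$. Each of the four remaining patterns has probability at least $e^{-4\beta d}/4$, and the coefficient of $X_uX_v$ is $\pm\beta$.

We have $\|\delta\|_2\le\beta m$, and at least $\Delta/m^2$ components change. Thus, under the alternative,
$$\mathbb ET\ge\beta^2\Delta e^{-8\beta d}/m^4\ge40\sqrt{m^3p}.$$
Declare a change when $T>20\sqrt{m^3p}$. Chebyshev's inequality bounds both error probabilities of this step by $0.01$. ∎

## V. Discussion

Change detection can be exponentially cheaper than even approximate structure learning, with no condition on the temperature or the Fisher information. It suffices that the change be large, the dimension high, and a sparse set of candidate edges known or cheap to find. Theorem 2 shows that the separation can vanish when any one of these three conditions fails.

Several points remain open. The constants multiplying $L$ in our upper and lower bounds differ. For a known host we have no general lower bound on detection, although the ensemble of Proposition 7 shows that the term $4\beta d-\Theta(L)$ is needed when the host is a union of cliques. In particular, we do not know whether a known host permits fewer than $e^{2\beta d}$ samples when the weights are unknown. Finally, the module search in Lemma 3 is exhaustive, and an efficient version would be of interest.
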